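# Minimax Cost of Online Active Learning with Random Benign Traffic and Adversarial Malicious Instances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In malicious URL detection, the attacker chooses the malicious instances but not the benign traffic. We study cost-sensitive online active learning under this asymmetry: benign instances are i.i.d. from an unknown distribution, and malicious instances are adversarial. A miss costs $\rho\ge1$, a false alarm costs $1$, and the learner may query $Q$ of the $T$ labels in expectation. For streams that some hypothesis classifies perfectly, and for $\rho d\le Q\le T$, we prove that the minimax expected cost is

$$\Theta\left(\rho d\left(\frac TQ+\frac{\ln(T/d)}{\ln(e\rho)}\right)\right).$$

This holds for the worst class of VC dimension $d$ against an oblivious attacker, provided $Q=T$ or $\rho\ge C\ln^3T$. It also holds for linear classifiers in $\mathbb R^d$, $d\ge3$, with no margin assumption, against an attacker who sees the entire past, provided $\rho\ge C(d\ln T)^3$. For oblivious attackers and full supervision, we further divide all hypothesis classes into three cost regimes. For oblivious attackers and non-separable streams, we bound the weighted sum of sensitivity and specificity. The results are statistical, and the algorithms take time exponential in $d$.

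**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Cost-Sensitive Learning, Online Learning, Active Learning, VC Dimension, Adversarial Detection

## 1. INTRODUCTION

A detector of malicious URLs faces three difficulties. Malicious instances are rare and costly to miss, labels are expensive, and the malicious instances are designed by an opponent. Zhao and Hoi [22] addressed this task with Cost-Sensitive Online Active Learning (CSOAL). They bounded its cost on arbitrary sequences through the norm and hinge loss of a comparator. In experiments, about 0.5% of the labels sufficed to match a fully supervised learner. Their theory does not bound the number of labels, so it leaves a basic question unanswered: *what is the smallest cost achievable with a given label budget?*

Neither standard model suits this question. The i.i.d. model ignores the attacker. The fully adversarial model lets the attacker design the benign traffic too, and without a margin even linear classifiers in the plane then suffer $\Omega(T)$ mistakes [14].

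We let the attacker control the malicious class only. The best previous guarantees we know that cover this model for general VC classes either require the benign distribution to be known [7] or grow polynomially in $T$ [21]. We obtain logarithmic bounds without knowing the distribution, together with matching lower bounds. For separable streams, our results are as follows.

1. **Every VC class has a logarithmic mistake bound.** With all labels and an oblivious attacker, $O(d\ln T)$ expected mistakes suffice, as on i.i.d. streams. If $\rho\to\infty$ and $\ln\rho=o(\ln(T/d))$, the minimax cost of the worst class is $(1+o(1))\rho d\ln(T/d)/\ln\rho$.
2. **A label budget adds a term of order $\rho dT/Q$, with no logarithmic factor.** This holds for the worst class against oblivious attackers when $\rho\ge C\ln^3T$ and $Q\ge\rho d$. The optimal learner uses the CSOAL query rule with a new margin.
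3. **Linear classifiers attain the same rate against fully adaptive attackers** when $d\ge3$ and $\rho\ge C(d\ln T)^3$. For any $\rho$, with all labels, they admit $O(d\ln T)$ expected misses and $O(d^3\ln^2T)$ expected false alarms.
4. **Every class falls into one of three regimes.** With all labels, an oblivious attacker and $\rho\le T$, its minimax cost is $O(\rho+\ln T)$, $\Theta(\rho\ln T/\ln(e\rho))$ or $\Theta(T)$, with constants depending on the class.

Section 2 discusses earlier work and Section 3 gives the framework. Section 4 proves the upper bounds, including one for non-separable streams. Section 5 proves optimality, and Section 6 concludes.

## 2. RELATED WORK

Two lines of research are closest to this paper.

### 2.1 Cost-Sensitive and Label-Efficient Online Learning

Cesa-Bianchi, Gentile and Zaniboni [5] analyzed the rule that queries with probability $\delta/(\delta+|p_t|)$, where $p_t$ is the margin. Zhao and Hoi [22] combined it with cost-sensitive updates, and second-order cost-sensitive learners appear in [23]. These guarantees are stated through surrogate losses. For finitely many experts, one of them perfect, Castro, Hellström and van Erven [4] query with probability inversely proportional to the negative logarithm of the minority weight. Our rule combines these two ideas. Trade-offs between the two error types on fully adversarial streams go back to Helmbold, Littlestone and Long [12].

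### 2.2 Partly Adversarial Streams

Hybrid and smoothed models [13, 18] require all instances to be random or randomly perturbed. In the injection model of Goel, Hanneke, Moran and Shetty [7], an adversary inserts correctly labeled instances of either class into an i.i.d. stream, and the learner may abstain. Reading an abstention as an alarm transfers their guarantees to our model.

With a known distribution, [7] achieves $O(d^2\ln T)$ errors. With an unknown distribution, Yu and Blanchard [21] achieve $O(T^{3a})$ mistakes and $\tilde O(d^2T^{1-a})$ abstentions against oblivious adversaries, for $a\in[0,1/3]$. They obtain similar bounds for linear classifiers against adaptive adversaries. Further work treats optimal trade-offs [2] and the agnostic case [17]. Edelman and Goel [6] prove an $\Omega(\sqrt T)$ lower bound already at VC dimension one, so no general guarantee in that model can be logarithmic. Our results show that this barrier disappears when the adversary controls exactly one class.

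Our proofs draw on several known ideas:

- Weighted majority [16], and potentials that count labelings of clean points [6, 7].
- The edge density of one-inclusion graphs [11] and its weighted form [10].
- Backwards analysis [19] and compression arguments [15].
- Counting order types to control adaptive attacks on linear classifiers, as in [21]. Halfspace containers [3] are a related one-sided discretization.
- Root-to-leaf paths [6] and stars [9] as hard instances.

## 3. FRAMEWORK OF LEARNING WITH ONE ADVERSARIAL CLASS

### 3.1 Overview

The learner groups hypotheses by how they label its stored benign instances. A group loses weight for each benign instance it flags. It votes for an alarm if *any* of its members flags the new instance. A stored miss therefore removes most of the total weight.

The total weight grows only when a benign instance splits groups. Because benign instances are exchangeable, its logarithm grows by only $O(d\ln T)$ in expectation. This growth pays for both kinds of mistakes.

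### 3.2 Problem Formulation

A hypothesis is a subset of the instance space $\mathcal X$, namely the set that it flags. The class $\mathcal H$ has VC dimension at most $d$, where $d\ge1$ and $T\ge\max(d,2)$. *Linear classifiers* are the sets $\{x\in\mathbb R^d:w\cdot x>0\}$. We make the usual measurability assumptions.

An unknown distribution $\mathcal D$ is fixed in advance. In round $t$, the attacker either presents a malicious instance $x_t$ of its choice ($y_t=+1$) or lets a fresh benign instance $x_t\sim\mathcal D$ be drawn ($y_t=-1$). The learner sees $x_t$, predicts $\hat y_t$, and may query $y_t$. We consider three attackers, each of which may be randomized.

- An **oblivious** attacker fixes its rounds and instances in advance.
- A **probing** attacker may use the predictions made on its own earlier instances.
- An **adaptive** attacker may use all earlier instances, predictions and queries.

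The stream is **separable** if some $h^*\in\mathcal H$, fixed in advance, contains every malicious instance and has $\mathcal D(h^*)=0$. We assume this everywhere except in Theorem 4.

Let $M_p$ count misses and $M_n$ count false alarms. For $\rho\ge1$, define

$$cost=\rho M_p+M_n.$$

As observed in [22], this also captures $sum=\eta_p\cdot sensitivity+\eta_n\cdot specificity$, where $\eta_p+\eta_n=1$. If the class sizes are $T_p,T_n$ and $\rho=\eta_pT_n/(\eta_nT_p)$, then

$$1-sum=(\eta_n/T_n)\,cost. \tag{1}$$

The **minimax cost** is the infimum of the worst-case expected cost over learners that make at most $Q$ expected queries against every admissible attacker and distribution. Learners know $\mathcal H$, $T$, $\rho$ and $Q$.

### 3.3 Algorithms

The learner keeps a list $Z=(z_1,\dots,z_n)$ of benign instances and a nonzero weight function $\omega:\mathcal H\to[0,1]$. The *trace* of $h$ is $\{i:z_i\in h\}$. For $A\subseteq[n]$, let $\omega(A)$ be the supremum of $\omega(h)$ over hypotheses with trace $A$, where $\sup\emptyset=0$.

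Given a new instance $x$, define $\omega_+(A)$ and $\omega_-(A)$ in the same way, restricting to $x\in h$ and $x\notin h$ respectively. For $\lambda\in(0,1)$, put

$$W=\sum_A\lambda^{|A|}\omega(A),\qquad r(x)=\frac1W\sum_A\lambda^{|A|}\omega_+(A),$$

$$s(x)=\frac1W\sum_A\lambda^{|A|}\min\{\omega_+(A),\omega_-(A)\}.$$

We call $r$ the *score* and $s$ the *split weight*. They satisfy $0\le s\le r\le1$ and do not depend on the order of $Z$.

To *store* a benign instance is to append it to $Z$. To store a malicious instance $x$ is to multiply $\omega(h)$ by $\beta\in[0,1)$ for every $h$ with $x\notin h$. Except in Theorem 4 we take $\beta=0$. Then $\omega$ is the indicator of the set $V$ of hypotheses that contain all stored malicious instances.

**Algorithm 1** Trace-weighted active learning.

> **INPUT:** discount $\lambda$, threshold $\alpha\in(0,1)$, audit rate $q\in(0,1]$, sampling factor $\delta\in(0,\infty]$.
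>
> **INITIALIZATION:** $\omega\equiv1$ and $Z$ empty.
>
> **for** $t=1,\dots,T$ **do**
> 1. Receive $x_t$, and compute $r_t=r(x_t)$ and $p_t=\ln r_t$.
> 2. Predict $+1$ if $r_t\ge\alpha$, and $-1$ otherwise.
> 3. With probability $q$, make an *audit query*.
> 4. If $\hat y_t=-1$, independently make a *margin query* with probability $\delta/(\delta+|p_t|)$, read as $1$ if $\delta=\infty$.
> 5. Store $x_t$ if an audit query found it benign or a margin query found it malicious.
>
> **end for**

The *fully supervised variant* predicts in the same way, but queries and stores every instance.

**Remark.** Only audits add benign instances. The list $Z$ therefore remains an i.i.d. sample, although margin queries are biased.

### 3.4 Time and Space Complexity

By Sauer's lemma, at most $(|Z|+1)^d$ traces are kept. With $\beta=0$, each round needs at most two consistency tests per trace. For linear classifiers these tests are linear programs, so the algorithm runs in polynomial time for each fixed $d$. It is not practical in high dimension.

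## 4. ANALYSIS OF THEORETICAL BOUNDS

We begin with two lemmas about the potential $W$. Throughout, $\kappa=(1+\lambda)d/\lambda$.

**LEMMA 1.** *Storing a malicious instance multiplies $W$ by at most $1-(1-\beta)(1-r)$. Storing a benign instance multiplies $W$ by exactly $1+s-(1-\lambda)r$, which is at most $1+\lambda$.*

PROOF. We have $\omega(A)=\max\{\omega_+(A),\omega_-(A)\}$. A malicious update replaces this value by

$$\max\{\omega_+(A),\beta\omega_-(A)\}\le(1-\beta)\omega_+(A)+\beta\omega(A).$$

A benign update replaces the term $\lambda^{|A|}\omega(A)$ by $\lambda^{|A|}(\lambda\omega_+(A)+\omega_-(A))$, and

$$\lambda\omega_++\omega_-=\max\{\omega_+,\omega_-\}+\min\{\omega_+,\omega_-\}-(1-\lambda)\omega_+.$$

Summing over $A$ gives both factors. The last claim follows from $s\le r\le1$. □

**LEMMA 2.** *Fix $\omega$ and $Z=(z_1,\dots,z_n)$. Let $s^{(i)}$ be the split weight of $z_i$ relative to the other $n-1$ points. Then $\sum_is^{(i)}\le\kappa$.*

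PROOF. Join two subsets of $[n]$ if they differ in one element. A family $F$ of VC dimension at most $d$ spans at most $d|F|$ edges [11]. Put $\mu(A)=\lambda^{|A|}\omega(A)$. Apply the edge bound to each family $\{A:\mu(A)>\tau\}$ and integrate over $\tau>0$ to get

$$\sum_i\sum_{A\not\ni i}\min\{\mu(A),\mu(A\cup\{i\})\}\le dW.$$

Let $W_i$ be the potential without $z_i$. The $i$-th inner sum is at least

$$\sum_{A\not\ni i}\lambda^{|A|+1}\min\{\omega(A),\omega(A\cup\{i\})\}=\lambda s^{(i)}W_i.$$

By Lemma 1, $W_i\ge W/(1+\lambda)$, and the claim follows. □

Let $\mathcal P$ and $\mathcal N$ be the sets of rounds in which malicious and benign instances are stored. Write $s_t=s(x_t)$ and $S=\sum_{t\in\mathcal N}s_t$.

Initially $W=1$. On a separable stream, $h^*$ almost surely keeps weight one and an empty trace, so $W\ge1$ at the end. Taking logarithms in Lemma 1 with $\beta=0$ gives

$$\sum_{t\in\mathcal P}\ln\frac1{r_t}+(1-\lambda)\sum_{t\in\mathcal N}r_t\le S.$$

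Since $r_t\ge s_t$, this yields

$$\sum_{t\in\mathcal P}\ln\frac1{r_t}\le\lambda S,\qquad\sum_{t\in\mathcal N}r_t\le\frac S{1-\lambda}. \tag{2}$$

Comparison with an integral, together with $\kappa\ge d$, also gives

$$\varphi(N):=\sum_{n=1}^N\min\{1,\kappa/n\}\le\kappa\big(1+\ln\max\{1,N/d\}\big). \tag{3}$$

### 4.1 Full Supervision

**THEOREM 1.** *On separable streams with an oblivious attacker, the fully supervised variant satisfies*

$$\mathbb E M_p\le\frac{(1+\lambda)d\ln(eT/d)}{\ln(1/\alpha)},\qquad\mathbb E M_n\le\frac{(1+\lambda)d\ln(eT/d)}{\alpha\lambda(1-\lambda)}.$$

*With $\lambda=1/2$ and $\alpha=(e\rho)^{-1/2}$, its expected cost is at most $15\rho d\ln(eT/d)/\ln(e\rho)$.*

PROOF. Condition on the attacker's sequence. The function $\omega$ at the $n$-th benign round is then deterministic. The first $n$ benign instances are exchangeable, so Lemma 2 bounds the expected split weight in that round by $\min\{1,\kappa/n\}$. By (3), $\mathbb ES\le\kappa\ln(eT/d)$.

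Every miss has $\ln(1/r_t)>\ln(1/\alpha)$, and every false alarm has $r_t\ge\alpha$. The two bounds follow from (2). For the stated parameters they give

$$\mathbb E[cost]\le d\ln(eT/d)\left(\frac{3\rho}{\ln(e\rho)}+6\sqrt{e\rho}\right).$$

Finally, $\sqrt{e\rho}\,\ln(e\rho)\le2\rho$. □

### 4.2 Limited Labels and Reactive Attackers

The preceding proof fails for Algorithm 1. The set $V$ now depends on $Z$, through the margin queries and through the attacker's reactions. We show that each stored miss creates only a bounded amount of dependence. By (2), the number of stored misses is itself controlled by $\lambda S$, so a small $\lambda$ absorbs the resulting error.

We treat three settings, each with its own constant $b$.

| Setting | Class | Attacker | Restriction | $b$ |
|---|---|---|---|---|
| (O) | VC dimension at most $d$ | oblivious | none | $2\ln(T+1)$ |
| (P) | VC dimension at most $d$ | probing | $\delta=\infty$ | $2\ln(T+1)$ |
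| (A) | linear in $\mathbb R^d$ | adaptive | none | $4d^2\ln(3T)$ |

Generate a run as follows. Draw $u=(u_1,\dots,u_T)$ i.i.d. from $\mathcal D$, and an independent uniform permutation $\sigma$ of $[T]$. The $n$-th audited benign instance is $u_{\sigma(n)}$. Let $\xi$ collect the remaining independent randomness: the learner's coins, the attacker's seed, and a separate i.i.d. supply for unaudited benign rounds. The sequence $(u_{\sigma(n)})$ is i.i.d. and no term affects the run before it is used, so the run has the correct law.

Put $K=|\mathcal P|$ and $N=|\mathcal N|$. The *record* of a run is $(F_1,\dots,F_N)$, where $F_n$ is the family of traces of $V$ on the whole list $u$ at the time the $n$-th benign instance is stored.

**LEMMA 3.** *In each setting, fix $u$, $\xi$ and $k\ge0$. As $\sigma$ varies, the runs with $K=k$ have at most $e^{b(k+1)}$ distinct records.*

PROOF. A record is determined by three items: $N$, the length of $Z$ at each of the $k$ malicious updates, and the family of traces of $\mathcal H$ on $u$ followed by the $k$ stored malicious instances. The first two items have at most $(T+1)^{k+1}$ joint values. It remains to count the third, for $k\ge1$.

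In (O), $\xi$ fixes all malicious instances. The stored ones are determined by $\mathcal P$, which has at most $T^k$ values.

In (P), $\mathcal P$ is exactly the set of misses. By induction on $t$, the pair $(\xi,\mathcal P)$ determines every prediction the attacker sees, and hence every instance it presents. Again there are at most $T^k$ possibilities.

In (A), adjoin the standard basis to the $T+k$ vectors. For a spanning list in $\mathbb R^d$, the signs of its $d\times d$ determinants determine all sign vectors of linear functionals on the list [1, Chapter 3]. There are at most $(3T)^d$ determinants. Each is a polynomial of degree at most $d$ in the $dk$ coordinates of the stored instances.

By Warren's theorem [20], in the form given in [8], $m\ge\ell$ polynomials of degree at most $d$ in $\ell$ variables have at most $(8edm/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$. Take $m=(3T)^d$ and $\ell=dk$, repeating polynomials if necessary. This gives at most $(8e(3T)^d)^{dk}$ possibilities. Finally,

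$$\ln(T+1)+d\ln(8e)+d^2\ln(3T)\le4d^2\ln(3T).\qquad\square$$

**LEMMA 4.** *In each setting, let $\lambda=1/(2b+2)$, $\alpha\le1/e$ and $L=1+\ln(1+qT/d)$. Then $\lambda\,\mathbb ES\le7dL$.*

PROOF. Fix $u$, $\xi$ and one possible record $R=(F_1,\dots,F_{N_R})$. For an arbitrary permutation $\sigma$, let $g_n$ be the split weight of $\sigma(n)$ relative to $\sigma(1),\dots,\sigma(n-1)$, computed for the class $F_n$ on $[T]$. Put $S_R=\sum_{n\le N_R}g_n$. If the run has record $R$, then $S=S_R$.

Reveal $\sigma$ backwards. The variable $g_n$ depends on the first $n-1$ indices only as a set, so it is determined by $\sigma(n),\dots,\sigma(T)$. Given $\sigma(n+1),\dots,\sigma(T)$, the index $\sigma(n)$ is uniform among the remaining $n$ indices. Lemma 2 and the inequality $e^g\le1+2g$ on $[0,1]$ give

$$\mathbb E\big[e^{g_n}\mid\sigma(n+1),\dots,\sigma(T)\big]\le\exp(2\min\{1,\kappa/n\}).$$

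Applying this for $n=1,2,\dots,N_R$ in turn yields $\mathbb E_\sigma\exp(S_R-2\varphi(N_R))\le1$.

Now sum over all possible records, using Lemma 3:

$$\mathbb E_\sigma\exp\big(S-2\varphi(N)-(b+1)(K+1)\big)\le\sum_{k\ge0}e^{-(k+1)}<1.$$

We have $\mathbb EN\le qT$, so (3) and concavity of $\ln(1+N/d)$ give $\mathbb E\varphi(N)\le\kappa L$. Jensen's inequality therefore gives

$$\mathbb ES\le2\kappa L+(b+1)(\mathbb EK+1).$$

Each stored malicious instance has $\ln(1/r_t)\ge1$. By (2), $K\le\lambda S$, so $(b+1)K\le S/2$. Rearranging gives $\mathbb ES\le4\kappa L+1/\lambda$. Since $\lambda\kappa\le3d/2$, the claim follows. □

**THEOREM 2.** *Consider a separable stream in setting (O), (P) or (A), with the parameters of Lemma 4. Put $\Gamma=28(b+1)dL/q$. Algorithm 1 satisfies*

$$\mathbb EM_p\le7dL\left(\frac1\delta+\frac1{\ln(1/\alpha)}\right),\qquad\mathbb EM_n\le\frac\Gamma\alpha.$$

*For every $\gamma\ge1$, its expected number of queries is at most*

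$$qT+7dL+\frac\delta\gamma\,(T+e^\gamma\Gamma).$$

PROOF. *Misses.* A miss has $|p_t|>\ln(1/\alpha)$ and is stored with probability $\delta/(\delta+|p_t|)$. Its conditional expected contribution to the first sum in (2) is

$$\frac{\delta|p_t|}{\delta+|p_t|}\ge\left(\frac1\delta+\frac1{\ln(1/\alpha)}\right)^{-1}.$$

Lemma 4 now gives the first bound.

*False alarms.* The audit coin of a round is independent of $r_t$ and $y_t$. Hence, by (2) and Lemma 4,

$$\mathbb E\sum_{t:y_t=-1}r_t=\frac1q\,\mathbb E\sum_{t\in\mathcal N}r_t\le\frac{2\,\mathbb ES}q\le\Gamma. \tag{4}$$

Each false alarm contributes at least $\alpha$ to the sum on the left.

*Queries.* Audits contribute $qT$. Margin queries on malicious instances contribute $\mathbb EK\le7dL$. A benign instance predicted negative has $|p_t|\ge1$, and we claim that

$$1/|p_t|\le(1+e^\gamma r_t)/\gamma.$$

This is immediate if $|p_t|\ge\gamma$. Otherwise it follows from $r_t=e^{-|p_t|}$, because $e^x/x$ increases on $[1,\infty)$. The margin query probability is at most $\delta/|p_t|$, so summing and applying (4) completes the proof. □

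**Remark.** In setting (A), the choice $q=1$, $\delta=\infty$, $\alpha=1/e$ gives $O(d\ln T)$ expected misses and $O(d^3\ln^2T)$ expected false alarms.

We next tune the algorithm to a label budget.

**THEOREM 3.** *Consider a separable stream, and suppose that $\rho d\le Q\le T$ and*

$$\rho^{3/4}\ge112(b+1)\ln T. \tag{5}$$

*In settings (O) and (A), and in setting (P) with $Q=T$, Algorithm 1 can be tuned to make at most $Q$ expected queries and to achieve*

$$\mathbb E[cost]\le\rho d\left(\frac{113\,T}Q+\frac{28\ln(Q/d)}{\ln\rho}\right).$$

PROOF. Put $G=Q/d$, so that $500<\rho\le G\le T$. Choose $\lambda$ as in Lemma 4 and

$$q=\frac Q{4T},\qquad\alpha=\rho^{-1/4},\qquad\delta=\frac{Q\ln G}{16T},\qquad\gamma=\frac{\ln G}4.$$

Then $\alpha\le1/e$, $\gamma\ge1$ and $L=1+\ln(1+G/4)\le\ln G$. By (5),

$$\Gamma\le112(b+1)T\ln G/G\le\rho^{3/4}T/G.$$

Theorem 2 gives

$$\mathbb EM_p\le\frac{112\,dT}Q+\frac{28\,d\ln G}{\ln\rho},\qquad\mathbb EM_n\le\frac{\rho dT}Q.$$

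Also $e^\gamma\Gamma\le(\rho/G)^{3/4}T\le T$ and $7d\ln G\le Q/4$. The expected number of queries is thus at most $Q/4+Q/4+2\delta T/\gamma=Q$.

In setting (P), use $\delta=\infty$ instead. The mistake bounds remain valid, and the budget $Q=T$ holds trivially. □

**Remarks.** For a suitable absolute constant $C$, condition (5) follows from $\rho\ge C\ln^3T$ in (O) and (P), and from $\rho\ge C(d\ln T)^3$ in (A).

The margin rule is what makes the two terms add in this analysis. A confident miss is rarely queried, but it removes correspondingly more weight when it is. With a constant query probability, the same argument gives only the product of $T/Q$ and $\ln(Q/d)/\ln\rho$.

### 4.3 Non-Separable Streams

Here the learner queries each label independently with probability $q$ and stores every queried instance. It predicts $+1$ with probability $r_t$. It uses $\beta=e^{-\varepsilon}$ and $\lambda=e^{-\varepsilon/\rho}$, where $0<\varepsilon\le1$. Write $cost(h)$ and $sum(h)$ for the performance of a fixed hypothesis on the stream.

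**THEOREM 4.** *Fix any $\mathcal D$, any oblivious attack sequence, and any $h\in\mathcal H$. With $L=1+\ln(1+qT/d)$,*

$$\mathbb E[cost]\le(1+\varepsilon)\left(\mathbb E[cost(h)]+\frac{4\rho dL}{\varepsilon q}\right).$$

*If $T_p,T_n$ are known and $\rho=\eta_pT_n/(\eta_nT_p)\ge1$, then a choice of $\varepsilon$ independent of $h$ gives*

$$\mathbb E[sum]\ge\mathbb E[sum(h)]-6\sqrt{\frac{dL}{qT_p}}.$$

PROOF. Let $c$ be the cost of $h$ on the queried rounds. The final potential is at least $e^{-\varepsilon c/\rho}$. Lemma 1 therefore gives

$$(1-\beta)\sum_{t\in\mathcal P}(1-r_t)+(1-\lambda)\sum_{t\in\mathcal N}r_t\le\frac{\varepsilon c}\rho+S.$$

Conditional on the query coins, $\omega$ is deterministic in every round. The exchangeability argument of Theorem 1 gives $\mathbb ES\le\mathbb E\varphi(N)\le\kappa L\le4dL$. Using $1-e^{-x}\ge x/(1+x)$ and taking expectations, we obtain

$$\frac{\varepsilon q}{\rho(1+\varepsilon)}\,\mathbb E[cost]\le\frac{\varepsilon q}\rho\,\mathbb E[cost(h)]+4dL.$$

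This is the first claim. Put $a=dL/(qT_p)$. By (1), the expected deficit in $sum$ is at most $\varepsilon+8a/\varepsilon$. Take $\varepsilon=2\sqrt a$ if this is at most one. Otherwise the claim is trivial. □

## 5. LOWER BOUNDS AND OPTIMALITY

### 5.1 Hard Instances

For $B\ge2$, a *$(B,J)$-tree* for a class is a complete $B$-ary tree of depth $J$ whose non-root nodes are labeled by instances, with the following property. For every root-to-leaf path, some hypothesis contains all nodes on the path and none of their siblings. A *$d$-forest* consists of $d$ such trees, where every choice of one path per tree is realized in this sense by a single hypothesis.

Two classes have $d$-forests for all $B$ and $J$.

*Paths.* Take $d$ disjoint infinitely branching trees of infinite depth. A hypothesis consists of one finite path from the root in each tree. No two nodes of the same tree are shattered, so the VC dimension is $d$.

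*Linear classifiers in $\mathbb R^{3d}$.* Give each tree three coordinates and number its leaves from left to right. Map a node whose descendant leaves are $a,\dots,c$ to

$$\big(-(a-\tfrac12)(c+\tfrac12),\ a+c,\ -1\big).$$

Its inner product with $(1,\ell,\ell^2)$ is $(\ell-a+\frac12)(c+\frac12-\ell)$. This is positive exactly when the node lies on the path to leaf $\ell$.

**THEOREM 5.** *The following hold for separable streams and oblivious attackers.*

*(a) Let $m\ge32\rho$ and $m^J\le T/d$. If the class has a $d$-forest of $(2T,J)$-trees, then even with all labels the minimax cost is at least $\rho dJ(1-32\rho/m)$.*

*(b) Let $Q\ge\rho d$. If the class has a $d$-forest of $(\lceil8Q/d\rceil,1)$-trees, then the minimax cost is at least $\rho dT/(18Q)$.*

PROOF. Choose the $d$ paths independently and uniformly, and let $h^*$ realize them. It suffices to bound the cost averaged over this choice. We tell the learner which node each instance came from, which can only help it.

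(a) Assume $J\ge1$. Let $B=2T$, $\pi_j=m^{1-j}/(2d)$ and $\theta_j=\pi_j/(4\rho)$. In a given tree, write the path as $v_0,\dots,v_J$.

The distribution $\mathcal D$ gives each tree mass $1/d$. For $j\ge2$, it spreads mass $\pi_j$ uniformly over the siblings of $v_j$. The remainder, which is at least $\pi_1$, is spread uniformly over the siblings of $v_1$. The mass of the tree at depths greater than $j$ is at most $2\pi_j/m$.

The attacker presents the path nodes of each tree in order. In every round, an unfinished tree whose next node is $v_j$ is selected with probability $\theta_j$. These events are mutually exclusive and have total probability at most $1/2$. If no tree is selected, the round is benign.

Call a round *open* for a tree and a level $j$ if the next path node is $v_j$ and no node of that tree at depth greater than $j$ has appeared. Condition on the labeled history before an open round. Every unseen child of $v_{j-1}$ gives this history the same likelihood as a candidate for $v_j$. Thus $v_j$ is uniform on the set $U$ of unseen children, and $|U|-1\ge T\ge(B-1)/2$. For $c\in U$,

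$$\Pr(x_t=c,\,y_t=+1)=\frac{\theta_j}{|U|},$$

$$\Pr(x_t=c,\,y_t=-1)\ge\frac12\cdot\frac{|U|-1}{|U|}\cdot\frac{\pi_j}{B-1}\ge\frac{\rho\theta_j}{|U|}.$$

Whatever the learner predicts, its expected cost from instances in $U$ is at least $\rho\theta_j$. This is $\rho$ times the probability that $v_j$ is presented in this round. Summing over rounds, trees and levels, the expected cost is at least $\rho$ times the expected number of path nodes presented in open rounds.

Let $\tau_j$ be the time at which $v_j$ is presented, continuing the process beyond $T$ if necessary. Then $\mathbb E\tau_j=\sum_{i\le j}1/\theta_i\le8\rho/\pi_j$. Since $\pi_jT\ge m/2$, Markov's inequality gives $\Pr(\tau_j>T)\le16\rho/m$. The probability that a deeper benign node appears before $\tau_j$ is at most $\mathbb E\tau_j\cdot2\pi_j/m\le16\rho/m$. Each of the $dJ$ path nodes is therefore presented in an open round by time $T$ with probability at least $1-32\rho/m$.

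(b) Let $B=\lceil8Q/d\rceil\le9Q/d$, and draw the instances i.i.d. uniformly from the $dB$ leaves. An oblivious attacker produces this stream by presenting a random path leaf with probability $1/B$, with $\mathcal D$ uniform on the other leaves. The unlabeled stream is independent of the chosen paths.

Call a tree *live* until either its malicious leaf or at least $B/2$ distinct leaves have been queried. In a live tree, the malicious leaf is conditionally uniform on the set $U$ of unqueried leaves, and $|U|>B/2\ge4\rho$.

A query in a live tree finds the malicious leaf with probability at most $2/B$. So at most $2Q/B$ trees cease to be live in this way, in expectation. At most $2Q/B$ trees receive $B/2$ queries, in expectation. At least $d/2$ trees therefore stay live throughout, in expectation.

In each round, each live tree contributes expected cost at least

$$\sum_{c\in U}\frac1{dB}\min\left\{\frac\rho{|U|},\,1-\frac1{|U|}\right\}=\frac\rho{dB}.$$

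The total is at least $\rho T/(2B)\ge\rho dT/(18Q)$. □

### 5.2 The Minimax Cost

We can now state the main result.

**THEOREM 6.** *There is an absolute constant $C$ with the following property. Let $\rho\ge1$ and $\rho d\le Q\le T$. On separable streams, the minimax cost is within absolute constant factors of*

$$\rho d\left(\frac TQ+\frac{\ln(T/d)}{\ln(e\rho)}\right)$$

*in each of these cases:*

| Class | Attacker | Conditions |
|---|---|---|
| worst class of VC dimension $d$ | oblivious | $Q=T$ |
| worst class of VC dimension $d$ | oblivious | $\rho\ge C\ln^3T$ |
| worst class of VC dimension $d$ | probing | $Q=T$ and $\rho\ge C\ln^3T$ |
| linear classifiers in $\mathbb R^d$, $d\ge3$ | adaptive | $\rho\ge C(d\ln T)^3$ |

*In the first case, if $\rho\to\infty$ and $\ln\rho=o(\ln(T/d))$, the minimax cost is*

$$(1+o(1))\,\frac{\rho d\ln(T/d)}{\ln\rho}.$$

PROOF. The upper bounds are Theorems 1 and 3. For the lower bounds, apply Theorem 5 to the path class with $m=64\rho$. The minimax cost is at least

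$$\max\left\{\frac{\rho dT}{18Q},\ \frac{\rho d}2\left\lfloor\frac{\ln(T/d)}{\ln(64\rho)}\right\rfloor\right\}.$$

Since $T/Q\ge1$, the first term absorbs the rounding in the second. For linear classifiers, use a forest of $\lfloor d/3\rfloor$ trees. Lower bounds for oblivious attackers also apply to the stronger attackers.

For the leading constant, apply Theorem 1 with $\lambda=1/\ln\rho$ and $\alpha=(\ln\rho)^3/\rho$. Misses then cost at most $(1+o(1))\rho d\ln(T/d)/\ln\rho$, and false alarms cost $O(\rho d\ln(T/d)/\ln^2\rho)$. Theorem 5(a), with $m=\rho\ln\rho$ and $J=\lfloor\ln(T/d)/\ln m\rfloor$, gives the matching lower bound. □

### 5.3 Individual Classes

Let $\operatorname{rk}_B(V)$ be the supremum of the depths $J$ for which $V$ has a $(B,J)$-tree. It is at least $0$ for nonempty $V$, and we set $\operatorname{rk}_B(\emptyset)=-1$. This is a one-sided, $B$-ary analogue of Littlestone's dimension [14]. Define the *evasion depth* of $\mathcal H$ as $\min_{B\ge2}\operatorname{rk}_B(\mathcal H)$. For example, thresholds on a line have depth $0$, and singletons on an infinite set have depth $1$.

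**THEOREM 7.** *Fix any nonempty class $\mathcal H$, of finite or infinite VC dimension. Consider separable streams, oblivious attackers, $Q=T$ and $1\le\rho\le T$. Constants may depend on $\mathcal H$.*

*(a) If the evasion depth is $k<\infty$, the minimax cost is at most $k\rho+O(\ln T)$, even against adaptive attackers. It equals $(k+o(1))\rho$ when $\rho/\ln T\to\infty$ and $\ln\rho=o(\ln T)$.*

*(b) If the evasion depth is infinite and the VC dimension is finite, the minimax cost is $\Theta(\rho\ln T/\ln(e\rho))$.*

*(c) If the VC dimension is infinite, the minimax cost lies between $T/4$ and $T$.*

PROOF. (a) Fix $B$ with $\operatorname{rk}_B(\mathcal H)=k$. The learner starts with $V=\mathcal H$ and works in phases, each ending at a miss. Let $Z$ list the benign instances of the current phase, and put

$$V(x,Z)=\{h\in V:x\in h,\ h\cap Z=\emptyset\}.$$

The learner raises an alarm exactly when $\operatorname{rk}_B(V(x,Z))=\operatorname{rk}_B(V)$. After a miss, it replaces $V$ by $V(x,Z)$ and empties $Z$. This retains $h^*$ and lowers the rank, so there are at most $k$ misses.

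In any list, at most $B-1$ points raise an alarm relative to the rest of the list. Otherwise, make $B$ such points the children of a root, and attach below each a tree witnessing its alarm. The result is a $(B,\operatorname{rk}_B(V)+1)$-tree for $V$, which is impossible.

Condition on the start of a phase. The set $V$ is fixed during the phase, and the phase's benign instances form a prefix of a fresh i.i.d. sequence. By exchangeability, the $n$-th term of that sequence raises an alarm relative to its predecessors with probability at most $(B-1)/n$. Hence $\mathbb EM_n\le(k+1)(B-1)\ln(eT)$.

The lower bound is Theorem 5(a) with one tree, $J=k$ and $m=\rho\ln\rho$.

(b) Theorem 1 gives the upper bound. The class has $(B,J)$-trees of every size, so the lower bound in the proof of Theorem 6 applies with one tree.

(c) Always raising an alarm costs at most $T$. For the lower bound, take $2T+1$ shattered points and label the first $2T$ by fair coins. Label the last point benign, so that a benign distribution always exists. Draw the stream uniformly from the first $2T$ points, which an oblivious attacker can arrange. Each instance is new with probability at least $1/2$, and a new instance has expected cost at least $1/2$. □

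## 6. CONCLUSIONS

When only the malicious class is adversarial, finite VC dimension suffices for logarithmic mistake bounds on separable streams with full supervision and an oblivious attacker. For sufficiently asymmetric costs, a label budget adds the optimal term $\Theta(\rho dT/Q)$. A margin-based query rule attains this rate, and for linear classifiers it does so against fully adaptive attackers without any margin assumption.

The results have three limits. For $Q<T$ and $\rho$ below the stated thresholds, we have not determined the exact rate, although for oblivious attackers Theorems 4 and 5 agree within a logarithmic factor. We make no claim for general VC classes against fully adaptive attackers. Finally, we do not know whether the optimal rates for linear classifiers can be attained in time polynomial in $d$.
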